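# Optimal Minorizers for Trust Region Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust Region Evolution Strategies (TRES) guarantees monotonic improvement by maximizing a lower bound on a Gaussian-smoothed objective. The bound is built from a coordinate-wise local approximation, which records $d$ whole functions where the gradient records $d$ numbers. However, it is not known how much improvement this extra information can guarantee. In this paper, we study the best lower bound computable from the local approximation, for bounded rewards and steps spread over many coordinates. We prove that it ranks steps of equal length as the gradient does, and that it certifies essentially nothing for long steps. When each coordinate has a small effect, we determine it up to a dimension-free error: the entire nonlinear part of the approximation matters only through one number. The resulting guarantee exceeds both the TRES bound and the optimal gradient-based bound by unbounded factors.

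## Introduction

Evolution Strategies (ES) search directly over policy parameters, and have become a scalable approach to reinforcement learning (Salimans et al. 2017). They maximize the Gaussian smoothing
$$J(\theta)=\mathbb E_{X\sim\mathcal N(\theta,\sigma^2\mathrm{Id})}[F(X)]$$
of an expected return $F$, and extract one gradient from each batch of rollouts.

Liu et al. (2019) proposed to extract more. Their algorithm TRES forms a local approximation $L$, which is a sum of $d$ nonlinear functions, one for each coordinate. Subtracting a KL penalty from $L$ gives a *minorizer*, a lower bound on $J$ that is tight at the current parameter. Any step that raises a minorizer is certified to raise $J$.

Their penalty is one way to turn $L$ into a guarantee. This raises a natural question: **what is the best minorizer that can be computed from $L$, and what does it certify that the gradient cannot?**

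The answer is not apparent from the shape of $L$. It contains no mixed derivative of $J$, so it seems to say nothing about interactions between coordinates. But a bounded reward has limited room to vary. Whatever the coordinates explain separately is unavailable to their interactions, and some objectives are even determined by $L$.

Our contributions are as follows:

- For every objective bounded away from the ends of the reward range, we show that the optimal minorizer orders spread-out steps of equal length by their slope. It decays exponentially in their KL divergence.
- When single coordinates have small effects, we compute the optimal minorizer up to a dimension-free error. It is the optimal first-order certificate of Mohapatra et al. (2020), with the gradient norm replaced by a larger number $S$.
- We deduce the order of the best certified improvement, and show that the square-root rate in our error bound is sharp.

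## Background

We normalize the current parameter to $0$ and $\sigma$ to $1$. Let $X\sim\mathcal N(0,\mathrm{Id}_d)$ and let $F:\mathbb R^d\to[0,1]$ be measurable. A step $\delta$ has KL divergence $|\delta|^2/2$, and
$$J(\delta)=\mathbb E[F R_\delta],\qquad R_\delta=e^{\delta\cdot X-|\delta|^2/2}.$$
Write $p=J(0)$ and $g=\nabla J(0)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

### The Local Approximation of TRES

The advantages of Liu et al. are
$$A_i=\mathbb E[F\mid X_1,\dots,X_i]-\mathbb E[F\mid X_1,\dots,X_{i-1}].$$
With $\epsilon=\max_i\|A_i\|_\infty$, their Equations (13) and (17) read
$$L(\delta)=p+\sum_i\mathbb E\big[e^{\delta_iX_i-\delta_i^2/2}A_i\big],\qquad J(\delta)\ge L(\delta)-\epsilon d(d+1)\|\delta\|_\infty^2. \tag{1}$$
Define the *main effects* of $F$ and their total variance by
$$f_i(X_i)=\mathbb E[F\mid X_i]-p,\qquad S^2=\sum_i\mathbb E f_i^2 .$$
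Since $\mathbb E[A_i\mid X_i]=f_i$, we have $\|f_i\|_\infty\le\epsilon$ and $L(\delta)=p+\sum_i\mathbb E f_i(X_i+\delta_i)$. By uniqueness of Laplace transforms, knowing $L$ is the same as knowing $p$ and all the $f_i$. Also $g_i=\mathbb E[X_if_i]$, so
$$|g|^2\le S^2\le\operatorname{Var}F\le d\epsilon^2 .$$

Bound (1) never certifies an improvement above $S/(2\sqrt d)$. Indeed, if $\|\delta\|_\infty\le1$, Cauchy–Schwarz gives $L(\delta)-p\le\sqrt2S|\delta|$, while the penalty is at least $S\sqrt d\,|\delta|^2$. Otherwise the penalty exceeds $\epsilon d\ge L(\delta)-p$.

### The First-Order Certificate

For a standard Gaussian $Z$ in the plane, let
$$m_\rho(p,a,b)=\min\big\{\mathbb E\,G(Z+\rho e_1):\ G:\mathbb R^2\to[0,1],\ \mathbb EG=p,\ \mathbb E[GZ]=(a,b)\big\}. \tag{2}$$
The constraints are feasible exactly when $\sqrt{a^2+b^2}\le\mathcal I(p):=\varphi(\Phi^{-1}(p))$, the value attained by a half-plane.

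Let $\delta=\rho u$ with $|u|=1$, and put $a=g\cdot u$. The best lower bound on $J(\delta)$ given only $p$ and $g$ is
$$m_\rho\big(p,a,\sqrt{|g|^2-a^2}\big). \tag{3}$$
This certificate is due to Mohapatra et al. (2020), who reduce its evaluation to three scalar equations.

## Methodology

In this section, we first define the optimal minorizer. We then show which steps it prefers and compute its value. Finally, we derive the improvement it guarantees. Proofs are deferred to the supplementary material.

### The Optimal Minorizer

Call $F':\mathbb R^d\to[0,1]$ *consistent* if it has exactly the same local approximation as $F$. Define
$$M^*(\delta)=\min\{\mathbb E[F'R_\delta]:F'\text{ consistent}\}. \tag{4}$$
The minima in (2) and (4) exist by weak-* compactness. Clearly $M^*\le J$ and $M^*(0)=p$.

Any lower bound that is computed from $L$ and valid for all rewards in $[0,1]$ is at most $M^*$. In particular, $M^*$ dominates (3). On the coordinate axes, $M^*=L=J$. We study steps that move many coordinates, as ES and TRES do.

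### Direction and Length of Certified Steps

Our first theorem places no restriction on the advantages or on the smoothness of $F$.

**Theorem 1.** *Suppose $\tau\le F\le1-\tau$ for some $\tau>0$.*

*(a) If $|\delta|=|\delta'|\le\rho_0$ and $g\cdot\delta\ge g\cdot\delta'$, then*
$$M^*(\delta)\ge M^*(\delta')-\frac{C}{\tau}\,\|\delta-\delta'\|_\infty^{1/13},$$
*where $C$ depends only on $\rho_0$.*

*(b) If $\|\delta\|_\infty^2\le|\delta|^2/8$, then $M^*(\delta)\le (C/\tau)\,e^{-|\delta|^2/64}$, where $C$ is absolute.*

The trust region of TRES is a box $\|\delta\|_\infty\le r$. By (a), inside a small box, the nonlinear part of $L$ cannot appreciably favor a step over another of equal length and greater slope. By (b), for $d\ge8$, no choice of penalty can certify a corner of the box unless $r=O(\sqrt{\log(1/\tau)/d})$.

### Value of the Optimal Minorizer

From here on, $p\in[p_0,1-p_0]$ and $0<\rho\le\rho_0$. Constants $c,C>0$ depend only on $p_0$ and $\rho_0$.

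**Theorem 2.** *For any $F:\mathbb R^d\to[0,1]$ and any unit vector $u$, put*
$$\beta=\max\{\|u\|_\infty,\max_i\|f_i\|_\infty\},\qquad a=g\cdot u,\qquad b=\sqrt{S^2-a^2},$$
*and $\bar b=\min\{b,\sqrt{\mathcal I(p)^2-a^2}\}$. Then*
$$\big|M^*(\rho u)-m_\rho(p,a,\bar b)\big|\le C\rho^2\min\big\{\beta^{1/6},\ \beta^{1/2}/b\big\}. \tag{5}$$

Compared with (3), the only change is that $|g|$ becomes $\min\{S,\mathcal I(p)\}$. The shapes of the $f_i$, including the signs of their curvatures, have no other effect.

The two sides of (5) have different meanings. Subtracting the error term from $m_\rho$ gives a valid minorizer, tangent to $J$ at $0$. Conversely, some objective with *exactly* the given $L$ attains $m_\rho$ up to that error. Along the gradient we have $\beta\le\epsilon/|g|$, so small advantages suffice for the error to be small.

### Guaranteed Improvement

Write $m_\rho(p,a,b)=p+\rho a-\kappa\rho^2/2$, so that $\kappa$ is the coefficient of the KL penalty.

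**Proposition 1.** *Let $a,b\ge0$, $a^2+b^2\le\mathcal I(p)^2$, $\rho\le1$, and $\Delta=\sqrt{\mathcal I(p)^2-b^2}$. Then $|\kappa|\le C\Delta$. If $a\le c\Delta$, then $\kappa\ge c\Delta$.*

**Corollary 1.** *In the setting of Theorem 2, if $a>0$, then*
$$\sup_{0<\rho\le1}M^*(\rho u)-p=\Theta\left(\frac{a^2}{\sqrt{a^2+(\mathcal I(p)^2-S^2)_+}}\right)+O(\beta^{1/6}). \tag{6}$$
*For the certificate (3), the same formula holds with $|g|$ in place of $S$ and no error term.*

Thus the gradient alone certifies $\Theta(|g|^2)$ in the unit ball, while $L$ certifies up to $\Theta(|g|)$. The gain is largest when $S$ reaches $\mathcal I(p)$. For a binary reward with $p=1/2$, this happens when the main effects explain a fraction $2/\pi$ of the variance.

### Sample-Based Estimation

The function $m_\rho$ is nondecreasing in $b\ge0$, as one sees by mixing $G$ with $G(z_1,-z_2)$. A lower bound on $S$ therefore suffices for a valid certificate.

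Let $H_j$ be the orthonormal Hermite polynomials and $\zeta=(F(X)H_j(X_i))_{i\le d,\,1\le j\le k}$. Then $S_k^2=|\mathbb E\zeta|^2$ increases to $S^2$ with $k$. The average of $\zeta_n\cdot\zeta_{n'}$ over distinct pairs among $N$ rollouts is unbiased for $S_k^2$. Since $\mathbb E\zeta\zeta^\top\preceq\mathrm{Id}$, the variance formula for U-statistics bounds its variance by
$$\frac{4S_k^2}{N}+\frac{2kd}{N(N-1)}.$$
Hence $O(\sqrt{kd})$ rollouts estimate $S_k$ to any fixed accuracy. Mohapatra et al. use a similar inner product to estimate $|g|$.

## Examples

### Separation from Earlier Guarantees

Fix $\alpha\in(0,1/2]$ and $\tau\in[0,1/4]$. Let $\chi(x)=\operatorname{sign}(x)\operatorname{sign}(|x|-x_0)$, with $x_0$ chosen so that $\mathbb E[X_1\chi(X_1)]=\alpha$. For odd $d$, take
$$F(x)=\tau+(1-2\tau)\,\mathbf 1\Big\{\sum_i\chi(x_i)>0\Big\}.$$
Here $p=1/2$ and $f_i=(1-2\tau)2^{-d}\binom{d-1}{(d-1)/2}\chi$. Thus $|g|=\alpha S$, and $S\to(1-2\tau)\mathcal I(1/2)$ as $d\to\infty$. For large $d$, the certified improvements in the unit ball are as follows.

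| Minorizer | Certified improvement |
|---|---|
| TRES bound (1) | $O(d^{-1/2})$ |
| First-order certificate (3) | $\Theta(\alpha^2)$ |
| $M^*$, along the gradient | $\Theta\big(\alpha^2/\sqrt{\alpha^2+\tau}\big)$ |

The ratio of the last two rows is unbounded as $\alpha,\tau\to0$.

### Sharpness of the Error Bound

For $b$ of constant order, the rate $\beta^{1/2}$ in (5) cannot be improved. Let $d=2n$, and let $B$ count the first $n$ coordinates that lie in a fixed set of Gaussian measure $1/3$. Take $F=\mathbf 1\{B\ge k\}$, and let $u$ be uniform on the other $n$ coordinates, so that $a=0$.

For consistent $F'$, the variable $(F-F')(B-k+\frac12)$ is nonnegative and has mean zero. Hence $F'=F$ and $M^*(\rho u)=p$.

Put $\varsigma=\sqrt{2n/9}$ and $\gamma=(2n)^{-1/2}$. The local Edgeworth expansion (Petrov 1975, Chapter VII) states that, uniformly in $z=(j-n/3)/\varsigma$,
$$\varsigma\Pr(B=j)=\varphi(z)\big(1+\tfrac\gamma6(z^3-3z)\big)+O\big(n^{-1}(1+|z|)^{-4}\big).$$
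Choose $k$ so that $x=(k-\frac12-n/3)/\varsigma\to-1$. By symmetry, $S=\mathbb E[F(B-n/3)]/\varsigma$. The midpoint rule gives, up to $O(1/n)$,
$$p=1-\Phi(x)+\tfrac\gamma6(x^2-1)\varphi(x),\qquad S=\varphi(x)\big(1+\tfrac\gamma6x^3\big).$$
Since $\mathcal I'(1-\Phi(x))=x$, we obtain
$$\mathcal I(p)-S=-\tfrac\gamma6x\varphi(x)+O(1/n)\asymp n^{-1/2}\asymp\beta .$$
Proposition 1 now gives $M^*(\rho u)-m_\rho(p,0,S)\ge c\rho^2\beta^{1/2}$ for $\rho\le1$.

## Related work

The bound of Liu et al. (2019) follows the pattern of TRPO (Schulman et al. 2015). Campos, Giro-i-Nieto, and Torres (2018) reuse ES samples through the joint likelihood ratio. Work closer to our question falls into three categories.

The first improves the penalty. Li et al. (2025) and Qi et al. (2026) reduce the horizon dependence of such bounds for language models. Their penalties depend on the reward range and on divergences. We optimize over every use of the surrogate, including what it implies about its own error.

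The second is certified robustness. Cohen, Rosenfeld, and Kolter (2019) give the optimal bound from $p$. Mohapatra et al. (2020) formulate the general problem of which (4) is an instance, and solve it given $p$ and $g$. They also prove that their certified radius is monotone in the angle to the gradient. We treat the case in which all unmixed derivatives of all orders are known. This problem has infinitely many constraints and no rotational symmetry.

The third studies bounded functions with given marginals. Thresholds of additive functions are determined by their marginals (Chow 1961; Fishburn et al. 1990), and our second example uses that argument. He, Sandomirskiy, and Tamuz (2021) apply such sets in information design. Exact feasibility is #P-hard already on the Boolean cube (Gopalan, Nisan, and Roughgarden 2015). On the cube, the approximate ceiling $\mathcal I(p)$ for small main effects, and its stability, are known (Khot et al. 2007; Matulef et al. 2010). Those results correspond to the boundary case of Theorem 2, which also covers the whole range below the ceiling and matches the marginals exactly.

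## Conclusion and Future Work

We have studied the best improvement guarantee that the local approximation of TRES supports. For steps spread over many coordinates, it gives no reason to prefer another direction to the ES gradient. It can justify a much longer step, and for small main effects the single number $S$ determines how much.

Our results concern certified steps and the exact approximation $L$. They do not assess the empirical performance of clipped TRES, and we do not claim that the exponents $1/13$ and $1/6$ are sharp. It remains open what a minorizer gains if it is also told the exact value of $\epsilon$.

## Supplementary Material

### Correcting Main Effects

An *additive* function is $\Lambda=\lambda_0+\sum_i\lambda_i(X_i)$, with $\lambda_0$ constant and each $\lambda_i$ integrable and centered. For a family $e=(e_i(X_i))_i$, put
$$\|e\|=\max\Big\{\big(\textstyle\sum_i\mathbb Ee_i^2\big)^{1/2},\ \max_i\|e_i\|_\infty\Big\}.$$
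The first lemma is a form of an inequality of Johnson and Schechtman (1989). We include a proof.

**Lemma 1.** *For additive $\Lambda$, we have $\sum_i\mathbb E|e_i\lambda_i|\le C\|e\|\,\mathbb E|\Lambda|$. If the $e_i$ are centered, they are the main effects of a function $K$ with $\mathbb EK=0$ and $\|K\|_\infty\le C\|e\|$. The constant is absolute.*

*Proof.* Assume $\|e\|=1$. Let $T=\sum\mathbb E|e_i\lambda_i|$ and $Q=(\sum\lambda_i^2)^{1/2}$. Let $Q_i$ be $Q$ with the $i$th term omitted. It is independent of $e_i$, and $Q\le Q_i+|\lambda_i|$. By Cauchy–Schwarz, with $0/0=0$,
$$T^2\le\Big(\sum_i\mathbb E\frac{\lambda_i^2}{Q}\Big)\Big(\sum_i\mathbb E[e_i^2Q]\Big)\le\mathbb EQ\,(\mathbb EQ+T).$$
Hence $T\le2\mathbb EQ$. The Marcinkiewicz–Zygmund inequality gives $\mathbb EQ\le C\,\mathbb E|\sum\lambda_i|\le2C\,\mathbb E|\Lambda|$.

For the second claim, extend $\Lambda\mapsto\sum\mathbb E[e_i\lambda_i]$ to $L^1$ by the Hahn–Banach theorem. Let $K\in L^\infty$ represent the extension. ∎

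### Proof of Theorem 1

We first show that a spread linear form can be decoupled from any additive function. The proof uses Stein's leave-one-out argument and Gaussian interpolation.

**Lemma 2.** *Let $\Lambda$ be additive with $\mathbb E|\Lambda|\le1$. Let $v$ be a unit vector with $\|v\|_\infty=\nu$, and let $\delta_0\perp v$ with $|\delta_0|\le\rho_0$. Put $V=v\cdot X$ and $W=\delta_0\cdot X$, and let $V'$ be an independent standard normal. There is a number $s$ with $|s|\le C$ such that every 1-Lipschitz $\Gamma$ satisfies*
$$|\mathbb E\Gamma(\Lambda-sV,W,V)-\mathbb E\Gamma(\Lambda-sV,W,V')|\le C\nu^{1/6}.$$

*Proof.* Put $T=(\Lambda,W,V)$ and
$$y_i=(\lambda_i,\delta_{0,i}X_i,v_iX_i),\qquad \bar y_i=y_i\mathbf 1\{|y_i|\le1\},\qquad \ell_i=\min(1,|y_i|).$$
Lemma 1 with $e_i=\min(1,|\lambda_i|)$ gives $\sum\mathbb Ee_i^2\le C\max\{1,(\sum\mathbb Ee_i^2)^{1/2}\}$. Hence $\sum\mathbb E\ell_i^2\le C$.

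Let $\phi$ and its derivatives of order at most two be bounded by $1$. Then
$$\phi(T)=\phi(T-y_i)+\nabla\phi(T-y_i)\cdot\bar y_i+O(\ell_i^2).$$
Multiply by $v_iX_i$, take expectations and sum, using that $T-y_i$ is independent of $X_i$. The remainders total $O(\sqrt\nu)$, because
$$|v_iX_i|\ell_i^2\le\sqrt\nu\,\ell_i^2+\nu^{-3/2}(v_iX_i)^4 .$$
Replacing $\mathbb E\nabla\phi(T-y_i)$ by $\mathbb E\nabla\phi(T)$ costs $O(|v_i|\mathbb E\ell_i^2)$ in the $i$th term. Thus
$$\mathbb E[V\phi(T)]=\mathbf c\cdot\mathbb E\nabla\phi(T)+O(\sqrt\nu),\qquad\mathbf c=\sum_i\mathbb E[v_iX_i\bar y_i].$$

By Cauchy–Schwarz, $s:=\mathbf c_1$ is bounded. Also $\mathbb E[X_i^2\mathbf 1\{|y_i|>1\}]\le(3\mathbb E\ell_i^2)^{1/2}$. Cauchy–Schwarz therefore gives $\mathbf c_2=v\cdot\delta_0+O(\nu)=O(\nu)$ and $\mathbf c_3=1+O(\nu)$. After a linear change of variables, functions $\phi$ of $(\Lambda-sV,W,V)$ satisfy
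$$\mathbb E[V\phi]=\mathbb E\,\partial_3\phi+O(\sqrt\nu\,\|\phi\|_{C^2}). \tag{7}$$

Mollify $\Gamma$ at scale $h\le1$, so that $|\Gamma_h-\Gamma|\le Ch$ and $\|\partial_3\Gamma_h\|_{C^2}\le Ch^{-2}$. Put $V_\vartheta=V\cos\vartheta+V'\sin\vartheta$. Then
$$\frac{d}{d\vartheta}\mathbb E\Gamma_h(\Lambda-sV,W,V_\vartheta)=\mathbb E[(V'\cos\vartheta-V\sin\vartheta)\,\partial_3\Gamma_h].$$
Integrate by parts in $V'$, and apply (7) conditionally on $V'$. The main terms cancel, leaving $O(\sqrt\nu/h^2)$. Integrate over $[0,\pi/2]$ and take $h=\nu^{1/6}$. ∎

**Part (a).** The set $\{0\le F'\le1\}$ is convex and weak-* compact. The minimax theorem, applied to $\mathbb E[F'R_\delta+(F-F')\Lambda]$, gives
$$M^*(\delta)=\sup_{\Lambda\text{ additive}}D_\delta(\Lambda),\qquad D_\delta(\Lambda)=\mathbb E[F\Lambda]-\mathbb E(\Lambda-R_\delta)_+ .$$
Since $D_{\delta'}(0)=0$, it suffices to consider $\Lambda$ with $D_{\delta'}(\Lambda)\ge0$. For such $\Lambda$,
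$$0\le\mathbb E[F\Lambda]-\mathbb E\Lambda_++1\le1-\tau\,\mathbb E|\Lambda| .$$

Assume $\delta\ne\delta'$. Write $\delta=\delta_0+rv$ and $\delta'=\delta_0-rv$, with $r>0$ and $|v|=1$. The hypotheses give $\delta_0\perp v$ and $g\cdot v\ge0$. Apply Lemma 2 to $\tau\Lambda$ and rescale, obtaining $\Lambda=\Lambda_0+sV$ with $|s|\le C/\tau$. Set
$$\tilde\Lambda=\Lambda_0+|s|V .$$
Then $\mathbb E[F\tilde\Lambda]-\mathbb E[F\Lambda]=(|s|-s)\,g\cdot v\ge0$.

Put $R(z)=e^{W+rz-|\delta|^2/2}$, so that $R_\delta=R(V)$ and $R_{\delta'}=R(-V)$. For $z\ge0$,
$$\sum_\pm\big(\Lambda_0\pm|s|z-R(\pm z)\big)_+\le\sum_\pm\big(\Lambda_0\pm sz-R(\mp z)\big)_+ .$$
This follows from convexity: the two pairs of arguments have the same sum, and the left pair is no farther apart. Therefore
$$\mathbb E(\Lambda_0+|s|V'-R(V'))_+\le\mathbb E(\Lambda_0+sV'-R(-V'))_+ .$$

We now replace $V'$ by $V$ on both sides. Capping $R$ at $\nu^{-1/12}$ changes each expectation by at most $\nu^{1/12}\mathbb ER^2\le C\nu^{1/12}$. After capping, the integrands are $(C\nu^{-1/12}/\tau)$-Lipschitz functions of $(\tau\Lambda_0,W,V')$. Lemma 2 gives $D_\delta(\tilde\Lambda)\ge D_{\delta'}(\Lambda)-C\nu^{1/12}/\tau$, and so
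$$M^*(\delta)\ge M^*(\delta')-C\nu^{1/12}/\tau .$$

Let $x=\|\delta-\delta'\|_\infty$. If $|\delta-\delta'|\ge x^{1/13}$, then $\nu\le x^{12/13}$ and we are done. Otherwise use $|M^*(\delta)-M^*(\delta')|\le\mathbb E|R_\delta-R_{\delta'}|\le|\delta-\delta'|$. ∎

**Part (b).** Write $\delta=\rho u$ with $|u|=1$, and put $\eta=e^{-\rho^2/64}$. Let $\omega=C_0\eta$, where $C_0$ is a large absolute constant. We may assume $\rho\ge4$ and $\omega\le\tau$, since the claim is otherwise trivial. Define
$$\Omega=\{x:\ u\cdot x>\rho/2,\ \ u_ix_i\le\rho/4\text{ for all }i\}.$$
On $\Omega$, we have $\sum_{j\ne i}u_jx_j>\rho/4$. Hence $\Pr(\Omega\mid X_i)\le\eta^2$ for every $i$.

Let $F_0$ equal $\omega$ on $\Omega$ and $F$ elsewhere, so that $\omega\le F_0\le1-\omega$. The mean of $F-F_0$ is at most $\eta^2$ in absolute value. Its main effects are bounded by $2\eta^2$, and their total variance is at most $\Pr(\Omega)\le\eta^2$. By Lemma 1, a correction bounded by $\omega$ turns $F_0$ into a consistent $F'$. This function satisfies $F'\le2\omega$ on $\Omega$.

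Since $u_i^2\le1/8$ and $\rho\ge4$,
$$\Pr(X+\delta\notin\Omega)\le e^{-\rho^2/8}+\sum_{i:\,u_i\ne0} e^{-\rho^2/(128u_i^2)}\le e^{-\rho^2/8}+\sum_i8u_i^2e^{-\rho^2/16}.$$
Thus $M^*(\delta)\le\mathbb E[F'R_\delta]\le C\eta$. ∎

### Proof of Theorem 2

Define
$$\psi(z)=\frac{2}{\rho^2}\big(1+\rho z-e^{\rho z-\rho^2/2}\big).$$
Taylor's formula in $\rho$ gives $|\psi(z)|+|\psi'(z)|\le Ce^{C|z|}$. The constraints fix $p$ and $a$, so
$$M^*(\rho u)=p+\rho a-\kappa^*\rho^2/2,\qquad m_\rho(p,a,\bar b)=p+\rho a-\kappa\rho^2/2 .$$
Here $\kappa^*$ is the maximum of $\mathbb E[F'\psi(u\cdot X)]$ over consistent $F'$, and $\kappa$ is the maximum of $\mathbb E[G\psi(Z_1)]$ over feasible $G$. We call these expectations the *values* of $F'$ and $G$. Set
$$\eta=\frac{\beta}{\max(b,\beta^{1/3})^2}.$$
We must show that $|\kappa^*-\kappa|\le C\sqrt\eta$. Values are bounded, so we may assume that $\eta$ is small.

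We need two lemmas. The first is a smoothed local limit theorem, proved by the classical Fourier method (Bhattacharya and Rao 1976). Fix a random vector $U\in\mathbb R^2$ with a Schwartz density whose characteristic function $\phi_U$ vanishes outside $|\xi|\le1/8$. The normalized square of the Fourier transform of a small, smooth, even bump is such a density. In the plane, $\varphi$ denotes the standard Gaussian density.

**Lemma 3.** *Let $y_i\in\mathbb R^2$ be independent and centered, and independent of $U$. Suppose $\sum\mathbb E|y_i|^3\le\eta'$ and $\|\operatorname{Cov}(\sum y_i)-\mathrm{Id}\|\le\eta'$, with $\eta'$ sufficiently small. Then the density $q$ of $\sum y_i+\eta'U$ satisfies*
$$\int(1+|z|)\,|\partial^k(q-\varphi)|\,dz\le C\eta'\qquad(|k|\le2).$$

*Proof.* Let $\phi_i$ be the characteristic function of $y_i$, and $\gamma_i$ that of a centered Gaussian with the same covariance. By symmetrization, both are bounded in modulus by
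$$\exp\big(-\tfrac12\mathbb E(\xi\cdot y_i)^2+\tfrac23|\xi|^3\mathbb E|y_i|^3\big).$$
Also $\mathbb E|y_i|^2\le\eta'^{2/3}$. Take $|\xi|\le1/(8\eta')$. Any product with one factor $\phi_i$ or $\gamma_i$ for all but at most four indices is then bounded by $e^{-|\xi|^2/4}$.

The first three derivatives of either factor are $O(|\xi|\mathbb E|y_i|^2)$, $O(\mathbb E|y_i|^2)$ and $O(\mathbb E|y_i|^3)$. Since two moments match, the derivatives of $\phi_j-\gamma_j$ of order at most three are $O((1+|\xi|)^3\mathbb E|y_j|^3)$. Apply the product rule to
$$\prod_i\phi_i-\prod_i\gamma_i=\sum_j(\phi_j-\gamma_j)\prod_{i<j}\phi_i\prod_{i>j}\gamma_i .$$
All its derivatives of order at most three are $O(\eta'e^{-|\xi|^2/8})$. The same bound holds everywhere for $\prod\gamma_i-e^{-|\xi|^2/2}$ and for $(\phi_U(\eta'\xi)-1)e^{-|\xi|^2/2}$.

By the support of $\phi_U$, the bound holds everywhere for the Fourier transform of $q-\varphi$. Plancherel's theorem gives $\|(1+|z|)^3\partial^k(q-\varphi)\|_2\le C\eta'$. Cauchy–Schwarz finishes the proof, since $(1+|z|)^{-2}\in L^2(\mathbb R^2)$. ∎

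For a unit vector $n\in\mathbb R^2$, let $H_n=\mathbf 1\{n\cdot z>z_p\}$, where $z_p=\Phi^{-1}(1-p)$. Then $\mathbb EH_n=p$ and $\mathbb E[H_nZ]=\mathcal I(p)n$.

**Lemma 4.** *Let $G:\mathbb R^2\to[0,1]$ have mean $p$.*

*(i) If $\mathbb E[G\,n\cdot Z]\ge\mathcal I(p)-s$, then $\mathbb E[|G-H_n||\psi(Z_1)|]\le C\sqrt s$.*

*(ii) Suppose $\omega>0$, $|\mathbb E[GZ]-w|\le\omega$ and $t:=\mathcal I(p)-|w|\ge3\omega/p_0$. Then some $G':\mathbb R^2\to[\omega,1-\omega]$ has $\mathbb EG'=p$, $\mathbb E[G'Z]=w$, and value within $C\sqrt\omega$ of that of $G$.*

*Proof.* (i) Put $\ell=n\cdot Z-z_p$ and $\Psi=|\psi(Z_1)|$. Then $\mathbb E[|G-H_n||\ell|]=\mathbb E[(H_n-G)\ell]\le s$. For $r>0$, this gives
$$\mathbb E[|G-H_n|\Psi]\le s/r+\mathbb E[\Psi\mathbf 1\{|\ell|<r\Psi\}].$$
On $|\ell|\le1$ we have $\Psi\le\Psi':=Ce^{C|n^\perp\cdot Z|}$, which is independent of $\ell$. This region contributes at most $r\,\mathbb E\Psi'^2$. On the rest of the event $r\Psi>1$, so it contributes at most $r\,\mathbb E\Psi^2$. Optimize over $r$.

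(ii) Write $w=|w|n$ and $G^\circ=(|w|H_n+tp)/\mathcal I(p)$. This function has mean $p$, first moment $w$, and range in $[p_0t,1-p_0t]$. With $\mu=3\omega/(p_0t)\le1$, put
$$G'=(1-\mu)G+\mu G^\circ+c_1\operatorname{sign}z_1+c_2\operatorname{sign}z_2 .$$
Choose $c_1,c_2$ so that the first moment is $w$. Then $|c_1|+|c_2|\le2\omega$, which gives the stated range. By (i), applied to $G$ and $G^\circ$, the value changes by at most $C\mu\sqrt t+C\omega\le C\sqrt\omega$. ∎

**Step 1: a planar statistic.** Let $w=(a,b)$, so that $|w|=S$. Let $\bar x_i$ be $u_iX_i$ clipped to $[-\sqrt{|u_i|},\sqrt{|u_i|}]$. Then
$$\sum_i\mathbb E(u_iX_i-\bar x_i)^2\le15\sum_iu_i^4\le15\beta^2 .$$

- If $b\ge\beta^{1/3}$, put $y_i=(\bar x_i,(f_i-a\bar x_i)/b)$.
- Otherwise put $y_i=(\bar x_i,0)$. Append $n'=\lceil\eta^{-2}\rceil$ summands $(0,\xi_j/\sqrt{n'})$, where the $\xi_j$ are fresh standard normals.

Let $Y$ be the sum of all summands. We claim the following.

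1. $\|\operatorname{Cov}Y-\mathrm{Id}\|$, $\sum\mathbb E|y_i|^3$ and $\|Y_1-u\cdot X\|_2$ are $O(\eta)$.
2. For $i\le d$, $|y_i|^2\le C\eta$. Also $\sum_{i\le d}\mathbb E|y_i|^4\le C\eta^2$.
3. $\|(f_i-w\cdot y_i)_{i\le d}\|\le C\eta$.
4. $\mathbb E[F'Y]=w+O(\eta)$ for every consistent $F'$.

To check these, note that $\sum_i(f_i-au_iX_i)$ has variance $b^2$ and is orthogonal to $u\cdot X$. Its inner product with any consistent $F'$ is $b^2$.

In the first case, without clipping, $Y$ would therefore have identity covariance and $\mathbb E[F'Y]=w$. Clipping changes $Y$ by $O(\beta/b)=O(\eta)$ in $L^2$. Moreover, $|y_i|\le C\sqrt\beta/b$ and $\sum\mathbb E|y_i|^4\le C\beta^2/b^4$. The third-moment bound follows by Cauchy–Schwarz. Finally, $w\cdot y_i=f_i$ exactly.

In the second case, the claims follow from the same facts together with $b\le\eta$ and $\sqrt\beta\le\eta$.

Let $V=Y+C_0\eta U$, with $C_0$ large. Lemma 3 applies to $V$ and to each $V-y_i$ with $i\le d$. A maximal coupling gives a standard Gaussian $Z$ such that
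$$\Pr(Z\ne V)\le C\eta,\qquad\mathbb E|Z-V|\le C\eta,\qquad\mathbb E|\psi(u\cdot X)-\psi(Z_1)|\le C\sqrt\eta. \tag{8}$$
For the last bound, use Cauchy–Schwarz on $\{Z\ne V\}$. On $\{Z=V\}$, use the bound on $\psi'$ and $\|V_1-u\cdot X\|_2\le C\eta$.

Below, $\omega=C_1\eta$ with $C_1$ sufficiently large.

**Step 2: from an objective to the plane.** Given a consistent $F'$, let $G(z)=\mathbb E[F'(X)\mid Z=z]$. Then $\mathbb EG=p$. By claim 4 and (8), $|\mathbb E[GZ]-w|\le\omega$, and the values of $G$ and $F'$ differ by $O(\sqrt\eta)$. In particular, $S\le\mathcal I(p)+\omega$.

**Step 3: from the plane to an objective.** Let $G$ have range in $[\omega,1-\omega]$, mean $p$ and first moment $w$. Put $F_0=\mathbb E[G(V)\mid X]$. By (8), $\mathbb EF_0=p+O(\eta)$, and the values of $F_0$ and $G$ differ by $O(\sqrt\eta)$.

Let $q_i$ be the density of $V-y_i$. Then $\mathbb E[F_0\mid X_i]=h_i(y_i)$, where $h_i(y)=\int G(z)q_i(z-y)\,dz$. Lemma 3 gives
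$$\nabla h_i(0)=-\int G\,\nabla q_i=w+O(\eta),\qquad\|\nabla^2h_i\|_\infty\le C .$$
Hence the $i$th main effect of $F_0$ is
$$w\cdot y_i+O\big(\eta|y_i|+|y_i|^2+\mathbb E|y_i|^2\big).$$

By claims 1–3, this family differs from $(f_i)$ by $O(\eta)$ in the norm of Lemma 1. A correction bounded by $C\eta$ therefore makes the mean and all main effects exact. This constant does not depend on $C_1$. For large $C_1$, the corrected function stays in $[0,1]$ and is consistent. Its value is within $C\sqrt\eta$ of that of $G$.

**Step 4: conclusion.** Suppose first that $\mathcal I(p)-S\ge3\omega/p_0$, so that $\bar b=b$. Step 2 followed by Lemma 4(ii) gives $\kappa\ge\kappa^*-C\sqrt\eta$. Lemma 4(ii) followed by Step 3 gives $\kappa^*\ge\kappa-C\sqrt\eta$.

Otherwise $|\mathcal I(p)-S|\le C\eta$. Put $n=w/S$. Every $G$ from Step 2 satisfies $\mathbb E[G\,n\cdot Z]\ge\mathcal I(p)-C\eta$. So does every $G$ that is feasible for $m_\rho(p,a,\bar b)$, because
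$$n\cdot(a,\bar b)\ge\frac{a^2+\bar b^2}{S}=\frac{\min\{S,\mathcal I(p)\}^2}{S}.$$
By Lemma 4(i), both $\kappa^*$ and $\kappa$ are within $C\sqrt\eta$ of the value of $H_n$. ∎

### Proofs of Proposition 1 and Corollary 1

Note that $\Delta^2\le\mathcal I(p)-b\le\Delta^2/\mathcal I(p)$. The half-plane $H_{e_2}$ has value zero. Lemma 4(i) with $n=e_2$ therefore gives $|\kappa|\le C\Delta$.

For the lower bound, let $k(z)=\mathbf 1\{|z|<1\}-\Pr(|Z_1|<1)$ and
$$h(z)=p+a\sqrt{\pi/2}\,\operatorname{sign}z+c_1\Delta\,k(z).$$
Then $\mathbb Eh=p$ and $\mathbb E[Z_1h]=a$. Take $c_1$ small and suppose $a\le c_1\Delta$. The range of $h$ then lies in $[p_0/2,1-p_0/2]$, and Taylor's formula gives
$$\mathbb E\,\mathcal I(h)\ge\mathcal I(p)-Cc_1^2\Delta^2\ge b .$$
The function $\mathbf 1\{z_2>-\Phi^{-1}(h(z_1))\}$ has conditional mean $h(z_1)$ and first moment $(a,\mathbb E\,\mathcal I(h))$. A mixture of it with $h(z_1)$ is therefore feasible for (2), and has value $\mathbb E[h\psi]$. Uniformly in $0<\rho\le1$,
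$$\mathbb E[k\psi]=\frac2{\rho^2}\big(\Pr(|Z_1|<1)-\Pr(|Z_1+\rho|<1)\big)\ge c_2>0 .$$
Hence $\kappa\ge c_1c_2\Delta-Ca$, which is at least $c\Delta$ once $a/\Delta$ is small. This proves Proposition 1.

For the corollary, we show that the supremum of $\rho a-\kappa\rho^2/2$ over $0<\rho\le1$ is $\Theta(a^2/\Delta)$. Since $a\le\Delta$, the choice $\rho=a/(C\Delta)$ with $C\ge1$ gives the lower bound. If $a\le c\Delta$, the upper bound follows from $\kappa\ge c\Delta$. Otherwise it follows from $a+C\Delta=O(a^2/\Delta)$.

With $\bar b$ in place of $b$, we have $\Delta^2=a^2+(\mathcal I(p)^2-S^2)_+$, and Theorem 2 yields (6). Taking $b^2=|g|^2-a^2$ gives the claim about (3). ∎
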